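# NESTED SUMS AND CONVOLUTIONS OF MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone maps on $\mathbb R^d$ can be assembled from subdifferentials and linear monotone maps by addition and by convolution, $S\square T=(S^{-1}+T^{-1})^{-1}$. We show that the nesting of these operations cannot be reduced when $d\ge2$ and all the maps involved act on $\mathbb R^d$. For each $k\ge1$ there is a maximal monotone map with $k$ levels of nesting which is not a graph limit of maps with fewer levels, however many terms these contain. In the plane we give one explicit Lipschitz monotone map such that every map with $k$ levels misses some point of a fixed compact part of its graph by at least $c(k+1)^{-2}$. Consequently, planar maps whose moduli of Lipschitz continuity and strong monotonicity have ratio at most $\kappa$ can require at least $c'\sqrt\kappa-1$ levels. Here $c,c'>0$ are absolute constants.

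**Key words.** Monotone maps, convolution, parallel sum, depth, lower bounds, expansive motions.

**Classifications.** AMS 47H05, 49J53, 52C25.

**1. Introduction.** This paper concerns expressions formed from monotone maps by addition and by the convolution

$$(S\square T)x=\bigcup\{Su\cap Tv\mid u+v=x\}.$$

Luque (1986, th. 2.3, 4.1) proved that inversion exchanges the two operations, and that $\partial f\square\partial g\subseteq\partial(f\square g)$. Hence an expression whose terms are all subdifferentials is contained in a single subdifferential. Similarly, one whose terms are all linear has a linear graph. The two kinds of terms can also be mixed, the simplest new term being the rotation through $\pi/2$ which supplies several of Luque's counterexamples. One may then hope to extend his theorem 4.1 to a normal form, such as a convolution of sums, or an expression with some other fixed number of levels. We prove that no such form exists in any fixed dimension $d\ge2$, even if limits are allowed.

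In section 2 we define the depth of a monotone map. It counts the levels needed to approximate the map, with no charge for the number of terms, for inversions, or for skew linear terms. Finite parts of a graph are then encoded by matrices.

Section 3 deals with continued fractions of normal cones and skew maps, which we call ladders. For all $d\ge2$ and $k\ge1$ we construct a maximal monotone ladder with $k$ rungs whose depth is exactly $k$ (theorem 3.5). Thus not even one level can be saved. The obstruction consists of $k+2d+1$ points of the graph.

Section 4 gives quantitative bounds in the plane. The map

$$T(s,u)=\Big(s,\ \min_{0\le t\le1}\,[\,t^2u-2t(1-|s|)\,]\Big)\tag{1.1}$$

is monotone and Lipschitz, and maps of depth $k$ cannot approximate its graph to better than order $k^{-2}$ (theorem 4.4). This yields a lower bound on depth in terms of the two moduli studied by Luque (corollary 4.5).

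The convolution is also called the parallel sum, after Anderson and Duffin (1969) for matrices and Passty (1986) for nonlinear maps. Nested sums and inverses describe the series-parallel circuits of Chaffey and Sepulchre (2024). The closest negative results known to us concern a single sum. Asplund (1970) split a monotone map into a subdifferential and an acyclic part. Borwein and Wiersma (2007) gave an explicit acyclic map which is not skew linear, and Shugart (2026) showed that acyclic maps are not closed under addition. We know of no earlier lower bound on the number of levels.

Several ideas in the proofs come from elsewhere. Finite monotone sets are the expansive motions of rigidity theory, where the equalities among the monotonicity inequalities determine the possible summands (Rote, Santos and Streinu 2003). Our examples are related to the bipartite frameworks on quadrics of Bolker and Roth (1980). Section 4 uses functions which are convex along prescribed directions, as in Matoušek and Plecháč (1998). The particular function is adapted from Burkholder's (1991) proof of the weak type inequality for martingales.

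**2. Depth of a monotone map.** Let $X=\mathbb R^d$, with standard basis $e_1,\dots,e_d$. Let $Z=X\times X$ and $q(x,y)=\langle x,y\rangle$. We write $z_i=(x_i,y_i)$ for points of $Z$. A map $S:X\to2^X$ is monotone iff $q(z-z')\ge0$ for all $z,z'\in\operatorname{gph}S$. It is monotone of degree 2 iff any three points of its graph satisfy

$$\langle x_1-x_0,y_0\rangle+\langle x_2-x_1,y_1\rangle+\langle x_0-x_2,y_2\rangle\le0.$$

All subdifferentials have this property. In particular, so does the normal cone map $N_C$ of a closed convex set $C$.

A *similarity* with factor $c>0$ is an affine bijection $\gamma$ of $Z$ such that $q(\gamma z-\gamma z')=c\,q(z-z')$. The map with graph $\gamma(\operatorname{gph}S)$ is denoted $\gamma S$. Similarities preserve monotonicity and maximality. They include inversion, translations, left and right multiplication by positive scalars, addition of skew linear maps, the changes of variables $(x,y)\to(D^{-1}x,D^{\mathsf T}y)$, and the partial inversions of Spingarn (1983).

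**Definition 2.1.** Let $\Sigma_0$ consist of the maps $\gamma S$, where $\gamma$ is a similarity and $S$ either is monotone of degree 2, or is monotone with an affine subspace as its graph. Let $\Sigma_{k+1}$ consist of the maps

$$\gamma(S_1+\dots+S_r),\qquad r\ge1,\quad S_1,\dots,S_r\in\Sigma_k,$$

with $\gamma$ a similarity. The *depth* $\delta T$ of a monotone map $T$ is the least $k$ with the following property: for each finite $F\subseteq\operatorname{gph}T$ and each $\varepsilon>0$, the graph of some map in $\Sigma_k$ passes within $\varepsilon$ of every point of $F$. If there is no such $k$, then $\delta T=\infty$.

Every finite convolution of members of $\Sigma_k$ belongs to $\Sigma_{k+1}$, being the inverse of the sum of their inverses. Graph limits of maps of depth at most $k$ have depth at most $k$.

If $d=1$, all monotone maps are cyclically monotone and have depth 0. It also matters that the dimension is held fixed. For each monotone $T$ with nonempty graph, Fitzpatrick (1988) constructed a convex function $\varphi$ on $Z$ with $(y,x)\in\partial\varphi(x,y)$ whenever $y\in Tx$. The similarity

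$$((x,x'),(y,y'))\to((x+x',y-y'),(y+y',x-x'))$$

then shows that the copy of $T$ in dimension $2d$ given by $x'=y'=0$ has depth 0.

Let $I$ be finite. The *strain matrix* of a family $z=(z_i)_{i\in I}$ is $Q_{ij}=q(z_i-z_j)$. Symmetric matrices will also be regarded as bilinear forms on $\mathbb R^I$. Let $\mathbb R_0^I=\{f\mid\sum f_i=0\}$, and write $fz=\sum f_iz_i$, and similarly for other families of vectors. Expansion gives

$$Q(f,g)=-\langle fx,gy\rangle-\langle gx,fy\rangle,\qquad f,g\in\mathbb R^I_0.\tag{2.1}$$

By the rank and the radical of $Q$ we always mean those of its restriction to $\mathbb R_0^I$.

**Proposition 2.2.** Let $z$ have strain matrix $Q$.

(1) If the rank of $Q$ is at least $2d-1$, its radical is $\{f\in\mathbb R_0^I\mid fz=0\}$.

(2) The rank is $2d$ iff $z$ affinely spans $Z$. In that case every family $z'$ with strain matrix $Q$ is the image of $z$ under a similarity with factor 1.

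*Proof.* By (2.1), the kernel of $f\to fz$ on $\mathbb R_0^I$ lies in the radical. If this map is onto $Z$, the two coincide because $q$ is nondegenerate. Otherwise the kernel has codimension at most $2d-1$, and (1) follows by counting dimensions. This also proves the first assertion of (2). For the second, $fz\to fz'$ is a well defined linear bijection of $Z$, and it preserves $q$ by (2.1). QED

Let $\Gamma_k$ be the closure of the set of strain matrices of families lying in the graph of a member of $\Sigma_k$, the index set being understood. These matrices have nonnegative entries. Nonnegative multiples and principal submatrices of members of $\Gamma_k$ are again in $\Gamma_k$. If $\delta T\le k$, every finite family in $\operatorname{gph}T$ has its strain matrix in $\Gamma_k$.

**Proposition 2.3.** Let $Q\in\Gamma_{k+1}$. There is a subspace $K\subseteq\mathbb R^I_0$, of codimension at most $d+1$ in $\mathbb R^I$, such that $Q$ is a finite sum of members of $\Gamma_k$ which vanish on $K\times K$.

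*Proof.* First let $Q$ come from a family in the graph of $S_1+\dots+S_r$, with $S_\nu\in\Sigma_k$. Write $y_i=\sum_\nu y_i^\nu$, with $y_i^\nu\in S_\nu x_i$. Then $Q$ is the sum of the strain matrices of the families $(x_i,y_i^\nu)_i$. By (2.1) these all vanish on

$$K=\{f\in\mathbb R_0^I\mid fx=0\}.$$

A similarity only multiplies $Q$ by a positive number. By Carathéodory's theorem for cones we may use $|I|^2$ summands, some possibly zero, and each is bounded entrywise by $Q$. For a limit of such matrices $Q$, pass to a subsequence along which the summands and the subspaces $K$ converge. QED

**Proposition 2.4.** Let $Q\in\Gamma_0$. Either the numbers $\sqrt{Q_{ij}}$ satisfy the triangle inequality, or $Q$ is the strain matrix of a family in $Z$ such that

$$-Q_{ij}\le\langle x_i-x_l,\,y_j-y_l\rangle\le Q_{il}+Q_{jl},\qquad i,j,l\in I.\tag{2.2}$$

*Proof.* On the direction space of a monotone affine graph, $\sqrt q$ is a seminorm. This gives the first alternative. For a map monotone of degree 2, the right inequality of (2.2) is the definition. The left one follows by exchanging $i,j$, since the two middle terms add up to $Q_{il}+Q_{jl}-Q_{ij}$.

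Both alternatives survive scaling, and the first clearly survives limits. For the second, fix $l$. The matrix $(\langle x_i-x_l,y_j-y_l\rangle)_{i,j}$ has matrix rank at most $d$, and stays bounded when $Q$ does. Any limit of such matrices can therefore be written $(\langle x_i',y_j'\rangle)$ with $x_i',y_j'\in X$. All the terms of (2.2), for any three indices, are linear functions of this matrix, so the family $z'$ is as required. QED

**3. Ladders.** In this section $d\ge2$.

**Definition 3.1.** A *ladder with $k$ rungs* is a map $S_k$ obtained from

$$S_0=N_{\mathbb R^d_+},\qquad S_{j+1}=N_{H_j}+(S_j+A_j)^{-1}=N_{H_j}+(S_j^{-1}\square A_j^{-1}),$$

where the $H_j$ are closed half-spaces and the $A_j$ are skew matrices.

Clearly $S_k\in\Sigma_k$. We now describe the finite sets which will force all $k$ levels.

A *staircase* is a sequence of vertices $(\alpha_i,\beta_i)\in(0,\infty)^2$, $i=1,\dots,m$, whose steps alternately increase one coordinate alone and the other coordinate alone. Let $I$ consist of $1,\dots,m$ and $d-1$ further disjoint pairs of indices. The *matrix of the staircase* is the symmetric matrix $G$ with

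$$G_{ij}=\frac{(\alpha_i-\alpha_j)(\beta_i-\beta_j)}{(\alpha_i+\beta_i)(\alpha_j+\beta_j)},\qquad1\le i,j\le m,$$

with entry $d-1$ between the two members of each added pair, and with zeros elsewhere. For vertices $i,j$, the entry $G_{ij}$ is zero if $|i-j|\le1$, and positive otherwise.

It is convenient to factor $G$. Let $V_0=\mathbb R^4$, with the form

$$[v,v']=v_0v_3'+v_3v_0'-v_1v_2'-v_2v_1',$$

and set

$$p(\alpha,\beta)=\frac{(1,\alpha,\beta,\alpha\beta)}{\alpha+\beta},\qquad p_i=p(\alpha_i,\beta_i),\qquad o_0=(0,-1,-1,0).$$

For the $s$-th added pair $\{i,j\}$, let $V_s$ be a plane with a basis of null vectors $p_i,p_j$ such that $[p_i,p_j]=d-1$. Put $o_s=(p_i+p_j)/(d-1)$. The orthogonal sum $V=V_0\oplus\dots\oplus V_{d-1}$ has signature $(d+1,d+1)$. With $o=\sum_{s\ge0}o_s$ we have

$$[p_i,p_j]=G_{ij},\qquad[o,p_i]=1,\qquad[o_0,o_0]=-2,\qquad[o_s,o_s]=\frac2{d-1}\quad(s\ge1).$$

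Thus $o$ is null, and $o^\perp/\mathbb Ro$ has signature $(d,d)$. Equipped with the form $-\frac12[v,v]$, this quotient is isomorphic to $(Z,q)$. The classes of the vectors $p_i-p_m$ show that $G$ is the strain matrix of a family in $Z$.

If $m\ge4$, then $p_1,\dots,p_4$ form a basis of $V_0$, since their Gram determinant is $(G_{13}G_{24})^2$. In that case $f\to fp$ maps $\mathbb R^I$ onto $V$ and $\mathbb R_0^I$ onto $o^\perp$. Hence $G$ has rank $2d$, and its radical is $\{f\mid fp\in\mathbb Ro\}$.

**Proposition 3.2.** For each staircase with $m\ge3$ vertices there is a maximal monotone ladder with $m-3$ rungs whose graph contains a family with strain matrix $G$. The family can be chosen to span $Z$ affinely and to satisfy $x_1=x_2$.

*Proof.* If $m=3$, the nonzero entries of $G$ belong to $d$ disjoint pairs, one of which is $\{1,3\}$. Let these entries be $c_1,\dots,c_d$. Put $z_2=0$, and assign to the $s$-th pair the points $(0,-c_se_s)$ and $(e_s,0)$, with $z_1$ of the first kind. This family lies in $\operatorname{gph}S_0$ and has the stated properties.

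Let $m>3$. Deleting the first vertex gives, by induction, a ladder $S$ and points $z_i\in\operatorname{gph}S$, $i\ne1$, with $x_2=x_3$. Since $G$ is a strain matrix, proposition 2.2(2) allows us to adjoin a point $z_1$ so that the whole family has strain matrix $G$.

Write $z_1-z_2=(\xi,\eta)$. Then $\langle\xi,\eta\rangle=G_{12}=0$, and $\xi=x_1-x_3\ne0$ because $G_{13}>0$. The skew matrix $A=(\xi\eta^{\mathsf T}-\eta\xi^{\mathsf T})/|\xi|^2$ satisfies $A\xi=-\eta$. Apply to the family the similarity $(x,y)\to(y+Ax,x)$, which has factor 1, and keep the same names for the points. Now $z_1-z_2=(0,\xi)$, and the points other than $z_1$ lie in the graph of $(S+A)^{-1}$. For all $j\in I$,

$$\langle x_1-x_j,\xi\rangle=G_{1j}-G_{2j}\ge0.$$

The inequality follows from the formula for $G$, and it is strict for $j=3$. Thus the half-space $H=\{x\mid\langle x-x_1,\xi\rangle\le0\}$ contains every $x_j$, and $\xi\in N_Hx_1$. The ladder $N_H+(S+A)^{-1}$ therefore passes through the whole family.

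A sum of two maximal monotone maps is maximal when the domain of one meets the interior of the domain of the other (Rockafellar 1970, th. 1). This applies because $x_3\in\operatorname{int}H$. QED

The next lemma says that one level of an expression can detach at most one vertex.

**Lemma 3.3.** Let $m\ge5$. Let $K\subseteq\mathbb R_0^I$ be a subspace of codimension at most $d+1$ in $\mathbb R^I$, on which $G$ vanishes. There is an end vertex $i_0\in\{1,m\}$ with the following property. If a symmetric matrix $W$ vanishes on $K\times K$, and $W_{ij}=0$ whenever $G_{ij}=0$, then $W$ is a multiple of $G$ outside row and column $i_0$.

*Proof.* The space $L=\{fp\mid f\in K\}$ is isotropic, and has codimension at most $d+1$ in $V$. Hence $L=L^\perp$ and $K=\{f\mid fp\in L\}$. Since $L\subseteq o^\perp$, we have $o\in L$.

Let $M=L\cap V_0$, and let $M'$ be its orthogonal complement in $V_0$. As $L=L^\perp$, the projection of $L$ on $V_0$ is $M'$. Moreover $\dim M\le1$, because $M$ is isotropic in the nondegenerate three-dimensional space $V_0\cap o^\perp$.

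The matrix $W$ is block diagonal, and on the $s$-th added pair it equals $c_sG$ for some $c_s$. Let $f,g$ be supported on the vertices, with $fp\in M$ and $gp\in M'$. Choose $g'$ supported on the added pairs with $(g+g')p\in L$. Then

$$W(f,g)=W(f,g+g')=0.$$

Thus the vertex block of $W$ induces a symmetric form $C$ on $M'/M$. We determine it in the two possible cases.

(a) Let $M=\mathbb R\ell$, $\ell\neq0$. Being null and orthogonal to $o_0$, the vector $\ell$ is, up to sign, $(r^2,rt,-rt,-t^2)$ with $(r,t)\ne0$. Then

$$\ell_i:=[\ell,p_i]=\pm\frac{(r\alpha_i-t)(r\beta_i+t)}{\alpha_i+\beta_i}.$$

Since $\alpha_i,\beta_i>0$, one of the two factors never vanishes. The zeros of $(\ell_i)$ are therefore confined to two consecutive vertices. Choose $1<j<m$ with $\ell_j\ne0$. The vectors

$$\ell_jp_{j-1}-\ell_{j-1}p_j,\qquad\ell_{j+1}p_j-\ell_jp_{j+1}$$

lie in $M'$ and are null for both $C$ and $[\cdot,\cdot]$. Their product is $-\ell_j^2G_{j-1,j+1}\ne0$, so they give a basis of the plane $M'/M$. Hence $C=c_0[\cdot,\cdot]$ for some $c_0$.

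(b) Let $M=0$. Let $p^*$ be the value of $p$ at the fourth corner of the rectangle determined by vertices 2, 3, 4. Since $(1,\alpha,\beta,\alpha\beta)$ is affine in each variable,

$$p^*\in\operatorname{span}(p_1,p_2)\cap\operatorname{span}(p_4,p_5).$$

The only nonzero products among $p_2,p_3,p_4,p^*$ are $[p_2,p_4]$ and $[p_3,p^*]$, and $C$ vanishes on all the other pairs too. Thus $V_0$ is the orthogonal sum of the nondegenerate planes $\operatorname{span}(p_2,p_4)$ and $\operatorname{span}(p_3,p^*)$. They are also orthogonal for $C$, and on each of them $C$ is a multiple of $[\cdot,\cdot]$. The component of $o$ in the first plane is $(p_2+p_4)/G_{24}$, whose square is positive.

In both cases $V$ has been split into orthogonal nondegenerate blocks, and the component of $o$ has positive square in all blocks but one. Let $\Lambda$ act on each block as the scalar found for it. As $W$ vanishes on $K$, we have $[\Lambda v,v']=0$ for $v,v'\in L$. Thus $\Lambda L\subseteq L$. The projection of $o$ on each eigenspace of $\Lambda$ then lies in $L$, and so is null. Every eigenspace must therefore contain the exceptional block. It follows that $\Lambda$ is a single scalar $c$.

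In case (b) this gives $W=cG$, and either end will do. In case (a), $W-cG$ is supported on the vertices and vanishes on the hyperplane $\sum f_i\ell_i=0$. Hence, for some numbers $\phi_i$,

$$(W-cG)_{ij}=\phi_i\ell_j+\phi_j\ell_i.$$

The diagonal entries give $\phi_i=0$ when $\ell_i\ne0$. If $\ell_i=0$ and $1<i<m$, some neighbor $j$ has $\ell_j\ne0$, and the entry $ij$ again gives $\phi_i=0$. There remains at most one end at which $\ell_i=0$, and this end depends only on $K$. QED

**Lemma 3.4.** If $m=4$, then $G\notin\Gamma_0$.

*Proof.* We have $G_{12}=G_{23}=0<G_{13}$. By proposition 2.4, it suffices to rule out a family $z$ with strain matrix $G$ which satisfies (2.2). Such a family affinely spans $Z$.

Fix $i\in\{1,2,3\}$ and choose $f\in\mathbb R_0^I$ with $fz=(x_{i+1}-x_i,0)$. By (2.1),

$$[fp,\,p_j-p_i]=-\langle x_{i+1}-x_i,\,y_j-y_i\rangle.$$

By (2.2) this vanishes for $j=i+1$ and for $j$ in an added pair. Thus $v=fp-[fp,p_i]o$ lies in $V_0$ and is orthogonal to $p_i$, $p_{i+1}$ and $o$. The plane spanned by $p_i,p_{i+1}$ is its own orthogonal complement in $V_0$, so $v=t(p_{i+1}-p_i)$ for some $t$. Proposition 2.2(1) now gives

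$$(x_{i+1}-x_i,0)=t(z_{i+1}-z_i).$$

Hence either $x_{i+1}=x_i$ or $y_{i+1}=y_i$.

The same alternative holds for two values of $i$. By (2.1), the two corresponding vectors $p_{i+1}-p_i$ are orthogonal. They are also null and linearly independent. This is impossible in the nondegenerate three-dimensional space $V_0\cap o^\perp$. QED

**Theorem 3.5.** Let $d\ge2$ and $k\ge1$. There is a maximal monotone ladder $S$ on $\mathbb R^d$ with $k$ rungs and $\delta S=k$. More precisely, there are $k+2d+1$ points of $\operatorname{gph}S$ and an $\varepsilon>0$ such that no map in $\Sigma_{k-1}$ has a graph passing within $\varepsilon$ of all of them.

*Proof.* We show by induction on $m\ge4$ that the matrix $G$ of a staircase with $m$ vertices is not in $\Gamma_{m-4}$. The case $m=4$ is lemma 3.4.

Let $m\ge5$ and suppose $G\in\Gamma_{m-4}$. By proposition 2.3, $G=\sum W_\nu$, where the $W_\nu\in\Gamma_{m-5}$ vanish on a common subspace $K$. Having nonnegative entries, they are zero wherever $G$ is. By lemma 3.3, after deletion of one end vertex we have $W_\nu=c_\nu G$ for all $\nu$. Since $\sum c_\nu=1$, some $c_\nu$ is positive. The matrix of the shorter staircase then belongs to $\Gamma_{m-5}$, a contradiction.

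Now take $m=k+3$ in proposition 3.2. The ladder belongs to $\Sigma_k$. Its graph contains a family of $m+2(d-1)$ points whose strain matrix lies outside the closed set $\Gamma_{k-1}$, and nearby families have the same property. QED

**Corollary 3.6.** For $d\ge2$ and $k\ge1$ there is a Lipschitz, strongly monotone map $\mathbb R^d\to\mathbb R^d$ with depth between $k$ and $k+2$.

*Proof.* With $S$ as above and $a>0$, the map $(S\square a^{-1}\mathrm{Id})+a\,\mathrm{Id}$ belongs to $\Sigma_{k+2}$. It is everywhere defined, Lipschitz and strongly monotone, its first term being a Yosida approximant. Its graph contains $(x+ay,\ y+a(x+ay))$ whenever $y\in Sx$. Take $a$ small. QED

**4. Approximation in the plane.** Now let $d=2$, and let $R$ be the rotation with $Re_1=e_2$. We use the coordinates $a=(x+y)/2$, $b=(x-y)/2$ of Minty (1962), in which $q=|a|^2-|b|^2$. Distances in $Z$ are measured by $|z|^2=|a|^2+|b|^2$. Put

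$$z_\pm=\pm(e_1,e_1),\qquad\zeta(\theta)=(e^\theta e_2,\,-e^{-\theta}e_2),\qquad F=\{z_+,z_-\}\cup\{\zeta(\theta)\mid0\le\theta\le1\}.$$

Let $w_\pm(z)=q(z-z_\pm)$ and $\Omega=\{z\mid w_+(z)\ge0,\ w_-(z)\ge0\}$. Every monotone graph through $z_+$ and $z_-$ lies in $\Omega$. We have

$$q(z_+-z_-)=4,\qquad w_\pm(\zeta(\theta))=0,\qquad q(\zeta(\theta)-\zeta(\theta'))=2\cosh(\theta-\theta')-2.$$

**Lemma 4.1.** There is a $\rho>0$ such that, if $S\in\Sigma_0$ and $z_\pm\in\operatorname{gph}S$, then some point $\zeta(\theta)$, $0\le\theta\le1$, is at distance at least $\rho$ from $\operatorname{gph}S$.

*Proof.* Consider the family $z$ consisting of $z_+$, $z_-$ and $\zeta(\theta)$ for $\theta=0,\tau,1-\tau,1$. As $\Gamma_0$ is closed, it suffices to find $\tau\in(0,\frac12)$ for which its strain matrix is not in $\Gamma_0$.

Suppose there is none. The triangle inequality of proposition 2.4 fails, so for each $\tau$ there is a family $z'$ with the same strain matrix which satisfies (2.2). The family $z$ affinely spans

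$$E=\{(x,y)\mid\langle x-y,e_1\rangle=0\},$$

on which $q$ has rank $3=2d-1$. By proposition 2.2(1), the formula $B_\tau(fz,gz)=\langle fx',gy'\rangle$, for $f,g\in\mathbb R_0^I$, defines a bilinear form on $E$. It has rank at most 2, and $B_\tau(v,v)=q(v)$.

By (2.2), these forms are uniformly bounded on the basis $z_+-z_-$, $\zeta(0)-z_-$, $\zeta(1)-z_-$. Let $B$ be a limit of them as $\tau\to0$, and let $\omega$ be its skew part. Again by (2.2), the values of $B_\tau$ on $\zeta(0)-z_\pm$ and $\zeta(\tau)-z_\pm$, taken in either order, are $O(\tau^2)$. The same holds at the other end of the arc. Taking skew parts and dividing by $\tau$, we obtain

$$\omega(\zeta(\theta)-z_\pm,\ \dot\zeta(\theta))=0,\qquad\theta=0,1.$$

As $z_-=-z_+$, it follows that

$$\omega(z_+,\dot\zeta(0))=\omega(z_+,\dot\zeta(1))=\omega(\zeta(0),\dot\zeta(0))=0.$$

Both $\dot\zeta(0),\dot\zeta(1)$ and $\zeta(0),\dot\zeta(0)$ are bases of the plane of the arc, and this plane together with $z_+$ spans $E$. Hence $\omega=0$. But then $B$ is the symmetric form of $q$ on $E$, and has rank 3, a contradiction. QED

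Let $m\ge1$, $n=20m$, and $\zeta_j=\zeta(j/m)$ for $j=1,\dots,m$. With $t_+=\max\{t,0\}$, define on $\Omega$

$$h_j(z)=\Big[(1-n^2w_+(z))_+^2+(1-n^2w_-(z))_+^2-1-n^2|z-\zeta_j|^2\Big]_+.$$

These functions are continuous, with values in $[0,1]$. If $h_j(z)>0$, then $n^2w_\pm(z)<1$ and $|z-\zeta_j|<1/n$. Also,

$$h_j(z)\ge1-2n^2(w_+(z)+w_-(z))-n^2|z-\zeta_j|^2.\tag{4.1}$$

**Lemma 4.2.** Let $L\subseteq Z$ be a two-dimensional subspace on which $q=0$. Then $w_\pm$ are affine on each translate of $L$. For all $j$ with at most one exception, $h_j$ is convex on each of the convex sets $(z+L)\cap\Omega$.

*Proof.* Since $|a|=|b|$ on $L$, we have $L=\{a=\xi,\ b=U\xi\mid\xi\in\mathbb R^2\}$ for an orthogonal matrix $U$. Let $\pi(z)=a-U^{\mathsf T}b$. If $v\in L$ corresponds to $\xi$, then $|v|^2=2|\xi|^2$, and

$$\Delta_\pm:=w_\pm(z+v)-w_\pm(z)=2\langle\xi,\ \pi(z)\mp e_1\rangle.$$

This proves the first assertion.

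The second coordinate $\pi_2$ of $\pi(\zeta(\theta))$ is $\sinh\theta-U_{22}\cosh\theta$. Its derivative on $[0,1]$ is at least $e^{-\theta}>1/3$. Thus $|\pi_2(\zeta_j)|\ge1/(6m)$ for all $j$ but at most one.

Take such a $j$, and let $h_j(z)>0$. Then $|\pi(z)-\pi(\zeta_j)|\le\sqrt2/n$. As $|\pi(\zeta(\theta))|\le e^\theta$, we get $|\pi_2(z)|\ge1/(12m)$ and $|\pi(z)|\le3$. The matrix with rows $e_1,\pi(z)$ has determinant $\pi_2(z)$ and norm at most $\sqrt{10}$. Therefore

$$\Delta_+^2+\Delta_-^2=8\big(\langle\xi,e_1\rangle^2+\langle\xi,\pi(z)\rangle^2\big)\ge\frac{8\,\pi_2(z)^2|\xi|^2}{10}\ge\frac{|v|^2}{360m^2}\ge\frac{|v|^2}{n^2}.$$

Near $z$ in $\Omega$, the function $h_j$ is quadratic along $v$, with second derivative $2n^4(\Delta_+^2+\Delta_-^2)-2n^2|v|^2\ge0$.

Finally, a continuous nonnegative function on a segment is convex if it is locally convex wherever it is positive. Indeed, if it rose above a chord, it would be positive at the last point of greatest excess, and could not be locally convex there. QED

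**Proposition 4.3.** There are absolute constants $\eta>0$ and $m_0\in\mathbb N$ such that, if $m\ge m_0$, $S\in\Sigma_k$, and $z_+,z_-,z_1,\dots,z_m\in\operatorname{gph}S$, then

$$\sum_{j=1}^mh_j(z_j)\le(1-\eta)m+k.$$

*Proof.* Let $k=0$, and let $\zeta(\theta)$ be the point given by lemma 4.1. If $1/n\le\rho/2$, then $h_j$ vanishes on $\operatorname{gph}S$ whenever $|\zeta_j-\zeta(\theta)|\le\rho/2$. For suitable $\eta,m_0$, depending only on $\rho$, this covers at least $\eta m$ indices.

Assume the result for $k$, and let $S=\gamma(S_1+\dots+S_r)$ with $S_\nu\in\Sigma_k$. In this proof write

$$z_i=\gamma(x_i,y_i),\qquad y_i=\sum_\nu y_i^\nu,\qquad y_i^\nu\in S_\nu x_i,\qquad i\in\{+,-,1,\dots,m\}.$$

The numbers

$$t_\nu=\frac{\langle x_+-x_-,\ y_+^\nu-y_-^\nu\rangle}{\langle x_+-x_-,\ y_+-y_-\rangle}$$

are nonnegative and add up to 1. The two vectors $y_\pm^\nu-t_\nu y_\pm$ differ by a vector orthogonal to $x_+-x_-\ne0$. They are therefore the values at $x_\pm$ of a map $A_\nu$ which is a constant plus a multiple of $R$. The sum of the $A_\nu$ vanishes at two distinct points, hence everywhere. Replacing $S_\nu$ by $S_\nu-A_\nu\in\Sigma_k$, we may assume that $y_\pm^\nu=t_\nu y_\pm$.

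For $t_\nu>0$ put $z_j^\nu=\gamma(x_j,y_j^\nu/t_\nu)$. These points lie, together with $z_\pm$, in the graph of $\gamma(t_\nu^{-1}S_\nu)\in\Sigma_k$. Let $L$ be the image of $\{0\}\times X$ under the linear part of $\gamma$. The points $z_j^\nu$, and hence their average

$$\bar z_j=\sum_{t_\nu>0}t_\nu z_j^\nu,$$

belong to $(z_j+L)\cap\Omega$.

If $t_\nu=0$, then $y_\pm^\nu=0$, and monotonicity gives $\langle x_j-x_\pm,y_j^\nu\rangle\ge0$. Thus $w_\pm(z_j)\ge w_\pm(\bar z_j)$, and $\bar z_j+t(z_j-\bar z_j)\in\Omega$ for all $t\ge0$. A bounded convex function on a half-line is nonincreasing. By lemma 4.2, for all $j$ but at most one,

$$h_j(z_j)\le h_j(\bar z_j)\le\sum_{t_\nu>0}t_\nu h_j(z_j^\nu).$$

The exceptional index contributes at most 1. Sum over $j$ and apply the induction hypothesis to each $\nu$. QED

**Theorem 4.4.** There are absolute constants $c,C>0$ such that the following hold for all $k\ge0$.

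(1) If $S$ is a monotone map on $\mathbb R^2$ with $\delta S\le k$, some point of $F$ is at distance at least $c(k+1)^{-2}$ from $\operatorname{gph}S$.

(2) There is a maximal monotone $S\in\Sigma_k$ whose graph passes within $C(k+1)^{-1}$ of every point of $F$.

*Proof.* (1) Suppose all points of $F$ are at distance less than $\varepsilon$ from $\operatorname{gph}S$. We may assume that $\varepsilon$ is below a small absolute constant. Let $m=m_0+\lceil2k/\eta\rceil$. By definition 2.1, some graph in $\Sigma_k$ contains points $z_\pm'$ and $z_j'$ within $\varepsilon$ of $z_\pm$ and $\zeta_j$, respectively.

We move $z_\pm'$ to $z_\pm$ by three similarities. First translate their midpoint to 0, so that $z_+'=-z_-'=(\xi,\xi')$. Next apply $(x,y)\to(D^{-1}x,D^{\mathsf T}y)$, where $D$ has columns $\xi,e_2$. This sends $z_+'$ to $(e_1,\,re_1+r'e_2)$, with $r=1+O(\varepsilon)$ and $r'=O(\varepsilon)$. Finally apply $(x,y)\to(x,(y-r'Rx)/r)$.

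Each step moves the points under consideration by $O(\varepsilon)$. We obtain a graph in $\Sigma_k$ through $z_\pm$ and through points $z_j=\zeta_j+O(\varepsilon)$. By (4.1), $h_j(z_j)\ge1-C_1m^2\varepsilon$, with $C_1$ absolute. Proposition 4.3 yields

$$C_1m^2\varepsilon\ge\eta-k/m\ge\eta/2.$$

Since $m=O(k+1)$, (1) follows.

(2) Let $m=\lfloor k/2\rfloor+1$. Take a staircase with $2m+1$ vertices which passes through the points $\alpha=\beta=e^{-j/m}$, $j=m,\dots,0$. Assign to each vertex the point

$$x=\frac{(\alpha-\beta,\ 2)}{\alpha+\beta},\qquad y=\frac{(\beta-\alpha,\ -2\alpha\beta)}{\alpha+\beta},$$

and assign $z_\pm$ to the added pair. Substitution shows that this family has strain matrix $4G$ and includes every $\zeta(j/m)$. By propositions 3.2 and 2.2(2), it lies in the image under a similarity of a maximal monotone ladder with $2m-2\le k$ rungs. QED

Following Luque (1986, def. 4.4, 4.5), let $\lambda S$ and $\mu S$ denote the moduli of Lipschitz continuity and of strong monotonicity of $S$.

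**Corollary 4.5.** Let $T$ be the map (1.1), and let $c$ be as in theorem 4.4.

(1) $T$ is maximal monotone, $\lambda T\le\sqrt6$, $F\subseteq\operatorname{gph}T$, and $\delta T=\infty$.

(2) For $\varepsilon>0$, both $T+\varepsilon\,\mathrm{Id}$ and the Yosida approximant $T\square\varepsilon^{-1}\mathrm{Id}$ have depth at least $\sqrt{c/(2\varepsilon)}-1$.

(3) For each $\kappa\ge2$ there is a Lipschitz, strongly monotone $S:\mathbb R^2\to\mathbb R^2$ with $\lambda S/\mu S\le\kappa$ and $\delta S\ge\sqrt{c\kappa/10}-1$.

*Proof.* (1) Write $T(s,u)=(s,v)$ and $T(s',u')=(s',v')$, with $u\ge u'$. If $t$ attains the minimum at $(s,u)$, then $v-v'\ge t^2(u-u')-2t|s-s'|$. Hence

$$(s-s')^2+(u-u')(v-v')\ge\big(|s-s'|-t(u-u')\big)^2\ge0.$$

Each function under the minimum has Lipschitz constant at most $\sqrt5$, so $\lambda T\le\sqrt6$. Being continuous and everywhere defined, $T$ is maximal. Also $T(\pm e_1)=\pm e_1$, and $T(0,u)=(0,-1/u)$ for $u\ge1$. Thus $F\subseteq\operatorname{gph}T$, and theorem 4.4(1) excludes every finite depth.

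(2) For $(x,y)\in F$, the two graphs contain $(x,y+\varepsilon x)$ and $(x+\varepsilon y,y)$, respectively. Both points are within $2\varepsilon$ of $(x,y)$. Apply theorem 4.4(1).

(3) Take $S=T+\varepsilon\,\mathrm{Id}$ with $\varepsilon=5/\kappa$. Then $\lambda S/\mu S\le1+\sqrt6\,\kappa/5\le\kappa$, and (2) applies. QED

Unlike theorem 3.5, the bounds of this section are not known to be sharp. We have not closed the gap between the two exponents of theorem 4.4, nor decided whether a bound on $\lambda S/\mu S$ greater than 1 forces a planar map to have finite depth.

**REFERENCES**

[1] W.N. Anderson and R.J. Duffin (1969), Series and parallel addition of matrices. J. Math. Anal. Appl., 26, 576-594.

[2] E. Asplund (1970), A monotone convergence theorem for sequences of nonlinear mappings. Proc. Sympos. Pure Math., 18, part 1, Amer. Math. Soc., 1-9.

[3] E.D. Bolker and B. Roth (1980), When is a bipartite graph a rigid framework? Pacific J. Math., 90, 27-44.

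[4] J. Borwein and H. Wiersma (2007), Asplund decomposition of monotone operators. SIAM J. Optim., 18, 946-960.

[5] D.L. Burkholder (1991), Explorations in martingale theory and its applications. Lecture Notes in Math. 1464, Springer, 1-66.

[6] T. Chaffey and R. Sepulchre (2024), Monotone one-port circuits. IEEE Trans. Automat. Control, 69, 783-796.

[7] S. Fitzpatrick (1988), Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ., 20, 59-65.

[8] J. Luque (1986), Convolutions of maximal monotone mappings. Report LIDS-P-1597, Massachusetts Institute of Technology.

[9] J. Matoušek and P. Plecháč (1998), On functional separately convex hulls. Discrete Comput. Geom., 19, 105-130.

[10] G.J. Minty (1962), Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 29, 341-346.

[11] G.B. Passty (1986), The parallel sum of nonlinear monotone operators. Nonlinear Anal., 10, 215-227.

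[12] R.T. Rockafellar (1970), On the maximality of sums of nonlinear monotone operators. Trans. Amer. Math. Soc., 149, 75-88.

[13] G. Rote, F. Santos and I. Streinu (2003), Expansive motions and the polytope of pointed pseudo-triangulations. In: Discrete and Computational Geometry, The Goodman-Pollack Festschrift, Springer, 699-736.

[14] H. Shugart (2026), Acyclic monotone operators are not closed under addition. arXiv:2604.22570.

[15] J.E. Spingarn (1983), Partial inverse of a monotone operator. Appl. Math. Optim., 10, 247-265.
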